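# Which Prediction Games Have Linear Minimax Strategies?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of points in a convex body. For squared Mahalanobis loss on the simplex and on the ball, Koolen, Malek and Bartlett found quadratic value functions and linear minimax strategies, and they asked which other action spaces and losses behave this way. We characterize the action spaces by a geometric condition and solve all of them with one recurrence. Ellipsoids and simplices are the only bodies that meet the condition for a set of loss matrices of positive measure. We then show that the loss is forced as well. Among all smooth losses with quadratic growth, only Mahalanobis losses have a minimax strategy that is linear for every weighting of the rounds. On the simplex, unweighted games already force this. If smoothness or quadratic growth is dropped, there are further games with linear minimax strategies, and we solve a family of them exactly.

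## 1 Introduction

Backwards induction defines the optimal strategy of any online prediction game. That strategy can seldom be run, because the functions produced by the induction grow more complicated in every round. Koolen, Malek and Bartlett [KMB14] found two games where this does not happen. Their loss is half the squared Mahalanobis distance $\|a-x\|_W^2=(a-x)^\top W^{-1}(a-x)$, with $W\succ0$. On the ball, and on the simplex under a condition on $W$, the value functions stay quadratic and the optimal prediction is linear in the data.

The two analyses share little, and their paper ends with two questions. Which action spaces give quadratic value functions under this loss? And is there a general conjugacy that ties together the loss, the action space and the form of the value function?

We address both in the game of Figure 1. Predictions and outcomes lie in a convex body $\mathcal X\subset\mathbb R^d$, that is, a compact convex set with interior. Sets such as the probability simplex are viewed inside their affine hull. Round $t$ has a known weight $\omega_t$, and unit weights give the protocol of [KMB14].

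> Given: $T$, $\mathcal X$, a loss $\ell$, and weights $\omega_1,\dots,\omega_T>0$.
> For $t=1,\dots,T$:
> - Learner predicts $a_t\in\mathcal X$.
> - Adversary reveals $x_t\in\mathcal X$.
> - Learner pays $\omega_t\,\ell(a_t,x_t)$.
>
> **Figure 1:** Protocol

The minimax regret is
$$V=\min_{a_1}\max_{x_1}\cdots\min_{a_T}\max_{x_T}\ \sum_{t=1}^T\omega_t\ell(a_t,x_t)-\min_a\sum_{t=1}^T\omega_t\ell(a,x_t).$$

Our results are the following.

1. **Action spaces.** Under Mahalanobis loss, the value functions are quadratic exactly when $W$ is *aligned* with $\mathcal X$, a geometric condition (Theorem 5.2). Every aligned game can be played optimally in $O(d^2)$ time per round (Theorem 4.2).
2. **Ellipsoids and simplices.** On every other convex body, almost no $W$ is aligned (Theorem 5.3).
3. **Losses.** If a smooth loss with quadratic growth has linear minimax strategies for all weights, then it is an aligned Mahalanobis loss (Theorem 6.4).
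4. **Other solvable games.** Neither smoothness nor quadratic growth can be dropped from the last statement (Theorem 4.3).

## 2 Outline

The *value-to-go* is defined by $V(x_1,\dots,x_T)=-\min_a\sum_t\omega_t\ell(a,x_t)$ and
$$V(x_1,\dots,x_{t-1})=\min_a\max_x\ \omega_t\ell(a,x)+V(x_1,\dots,x_{t-1},x).\tag{1}$$
A *minimax strategy* attains this minimum after every history, including histories in which the Adversary has erred. Write $\Omega_n=\sum_{t\le n}\omega_t$ and $s=\sum_{t\le n}\omega_tx_t$. The game is *linear* if it has a minimax strategy whose move after $n$ rounds is an affine function of $s$. The coefficients may depend on $n$, $T$ and the weights.

A loss is *regular* if it is $C^3$ on a neighbourhood of $\mathcal X\times\mathcal X$ and, for some $\sigma>0$,
$$\ell(x,x)=0,\qquad \ell(a,x)\ge\sigma|a-x|^2\qquad(a,x\in\mathcal X).$$
We assume neither convexity nor symmetry.

Section 3 shows that a linear game with a regular loss uses a Bregman divergence. Section 4 solves the games that turn out to be linear. The converse results, in Sections 5 and 6, rest on one function: the largest variance that the Adversary can produce around a given mean. Under Mahalanobis loss this function must be quadratic, which constrains the body. Under a general loss we expand one round of a long game to second order in $1/T$, and find that the third derivative of the loss vanishes.

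We write $M[u,u']$ and $M[u,u',u'']$ for multilinear forms. Leaving one argument open gives a vector, and leaving two gives a matrix.

### 2.1 Related work

Takimoto and Warmuth [TW00] solved the Euclidean ball game. The closest work is [KMB14], whose two solutions are special cases of Theorem 4.2 and whose method of propagating a parametric value function we follow. That method was later applied to fixed-design regression [BKM+15] and to time series [KMBA15].

For square loss on an arbitrary compact set, the minimax regret is that of the smallest enclosing ball [Bar15, Mal17]. The strategy for that ball is optimal from the initial position, but in general not from later ones. It therefore does not settle the question about value functions.

Three ingredients are classical: (i) losses minimized by the mean are Bregman divergences [Sav71, BGW05], (ii) the minimax regret has a dual form in terms of distributions [AABR09], and (iii) the last round of a square loss game computes a Moreau envelope [Roc70].

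Two earlier classifications are similar in spirit to ours. Diaconis and Ylvisaker [DY79] characterize conjugate priors by linearity of the posterior mean. Bartlett et al. [BGH+13] find the one-dimensional exponential families whose minimax log loss strategy does not depend on the horizon. We know of no earlier necessary conditions for the games studied here.

## 3 The Offline Problem

We first show that linearity determines the best action in hindsight. For a differentiable convex $F$, let $D_F(x,a)=F(x)-F(a)-\nabla F(a)^\top(x-a)$.

**Lemma 3.1.** *Let $\ell$ be regular, and let the unit-weight game be linear for every $T$. Then $\ell(a,x)=D_F(x,a)$ for a $C^3$ function $F$ with $\nabla^2F\succeq2\sigma I$.*

*Proof.* Let $P$ be a finitely supported distribution whose expected loss has a unique minimizer $b$. Take histories of length $T-1$ whose empirical distributions tend to $P$. With or without one more outcome $x$, the best action in hindsight tends to $b$, uniformly in $x$. So adding $x$ raises the offline loss by $\ell(b,x)+o(1)$, and the last move minimizes
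$$\max_x\,\big(\ell(a,x)-\ell(b,x)\big)+o(1).$$
The maximum is zero at $a=b$. It is positive elsewhere, as averaging over $P$ shows. Hence the last move tends to $b$.

For point masses this says that the last move, an affine function of the past mean, tends to the identity map. Therefore $b$ is always the mean of $P$.

Now fix an interior point $y$ and a finitely supported $P$ with mean $y$. For small $\epsilon$, the expected loss under $(1-\epsilon)\delta_y+\epsilon P$ has all its minimizers near $y$, where it is strictly convex. So the minimizer is unique and equals $y$. This gives $\mathbb E_P\nabla_a\ell(y,x)=0$.

Thus each component of $\nabla_a\ell(y,\cdot)$ has convex and concave envelopes that agree at the interior point $y$, and so it is affine. Fix $a_0$ and put $F=\ell(a_0,\cdot)$. Integrating in $a$ shows that $\ell(a,\cdot)-F$ is affine. Since $\ell(a,\cdot)$ has minimum zero at $a$, it equals $D_F(\cdot,a)$ for interior $a$, and by continuity for all $a$. Quadratic growth bounds the Hessian. $\square$

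For such losses, the state of the game is $s$.

**Lemma 3.2.** *Let $\ell(a,x)=D_F(x,a)$ with $F$ strictly convex and $C^1$. Then $V(x_1,\dots,x_n)=U_n(s)-\sum_{t\le n}\omega_tF(x_t)$, where*
$$U_T(s)=\Omega_TF(s/\Omega_T),\qquad U_{t-1}(s)=\max_P\ \mathbb E_PU_t(s+\omega_tx)-\omega_tF(\mathbb E_Px).\tag{2}$$
*Each $U_n$ is convex and continuous. The minimax move $a$ is unique and is the mean of every maximizing $P$. It satisfies*
$$U_t(s+\omega_tx)-\omega_tF(a)-\omega_t\nabla F(a)^\top(x-a)\le U_{t-1}(s)\qquad(x\in\mathcal X).\tag{3}$$

*Proof.* The best action in hindsight is $s/\Omega_T$, which gives $U_T$. By induction, the objective in (1) is the left side of (3), up to terms fixed by the past.

Let $\phi(a)=\max\{\mathbb E_PU_t(s+\omega_tx):\mathbb E_Px=a\}$. This function is concave and upper semicontinuous, so $\phi-\omega_tF$ has a unique maximizer $a$. Optimality along the segment from $a$ to $x$ gives $\phi(x)\le\phi(a)+\omega_t\nabla F(a)^\top(x-a)$, which implies (3). Against a maximizing $P$, any move $a'$ has expected objective $U_{t-1}(s)+\omega_tD_F(a,a')$. Finally, (2) preserves convexity and continuity. $\square$

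When $G=\nabla^2F\succ0$, we define the *maximal variance*
$$v(a)=\max\big\{\tfrac12\mathbb E_P\,G(a)[x-a,x-a]\ :\ \mathbb E_Px=a\big\}.$$
It is nonnegative and upper semicontinuous, and it vanishes exactly at the extreme points of $\mathcal X$.

## 4 Aligned Games

In this section we solve a family of games by a single calculation. Lemma 4.1 treats one round, on the condition that the proposed move lies in $\mathcal X$. The theorems that follow verify this condition.

Split $\mathbb R^d=E_0\oplus\dots\oplus E_m$ with $E_0\ne\{0\}$, and write $x^{(k)}$ for the components of $x$. Let $r>0$ and
$$F(x)=\sum_kf_k(x^{(k)}),\qquad q(x)=r-\sum_kb_kf_k(x^{(k)}).$$
Here $f_0$ is a positive definite quadratic form, $p_0=2$ and $b_0=1$. For $k\ge1$, the function $f_k$ is strictly convex, $C^1$ and positively homogeneous of degree $p_k\ge2$. We require a constant $\kappa_k$ such that, for all $a,u\in E_k$ and $\epsilon\in[0,1]$,
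$$D_{f_k}(a+\epsilon u,a)\le\kappa_k\epsilon^2D_{f_k}(a+u,a),\qquad b_k\ge\max\Big\{2^{p_k-1}-1,\ \kappa_k(1+b_k)^{\frac{p_k-2}{p_k-1}}\Big\}.\tag{4}$$
For quadratic $f_k$ this only asks that $b_k\ge1$.

We say that $\mathcal X$ is *inscribed in $q$ along a subspace $E$* if every $a\in\mathcal X$ is the mean of a distribution $P_a$ on
$$\{x\in\mathcal X:\ q(x)=0,\ x-a\in E\}.$$
As $q$ is concave, this implies $q\ge0$ on $\mathcal X$.

Starting from $\tau_{k,T}=\Omega_T$, define
$$h_t=\frac{\omega_t}{\tau_{0,t}},\qquad\lambda_{k,t}=(1+h_tb_k)^{1/(p_k-1)},\qquad\tau_{k,t-1}=\tau_{k,t}-\frac{\omega_t}{\lambda_{k,t}}.\tag{5}$$
The proposed value function, and the proposed move in round $t$, are
$$U_t(s)=\sum_k\tau_{k,t}\,f_k\Big(\frac{s^{(k)}}{\tau_{k,t}}\Big)+r\sum_{j>t}\omega_jh_j,\qquad a^{(k)}=\frac{s^{(k)}}{\lambda_{k,t}\,\tau_{k,t-1}}.\tag{6}$$

**Lemma 4.1.** *Let $\mathcal X$ be inscribed in $q$ along $E_0$, and let $U_t$ be given by (6). At state $s$ in round $t$, suppose that the move $a$ in (6) lies in $\mathcal X$. Then $a$ is minimax, $P_a$ is maximin, and $U_{t-1}(s)$ is given by (6).*

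*Proof.* Induction in (5) gives $\tau_{k,t}\ge\Omega_t$, strictly for $t<T$, and so $h_t\le1$. By convexity and (4), $(1+h_t)^{p_k-1}\le1+h_tb_k$. Hence $\lambda_{k,t}\ge\lambda_{0,t}$ and $\tau_{k,t}\ge\tau_{0,t}$.

Fix $k$, drop the indices, and write $\tau'=\tau_{k,t-1}$, $u=x-a$ and $\nu=s/\tau'=\lambda a$. Then $s+\omega a=\tau\nu$. Homogeneity gives $\nabla f(\nu)=(1+hb)\nabla f(a)$ and $f(\nu)/\lambda=(1+hb)f(a)$. So component $k$ contributes
$$\tau f(\nu+\omega u/\tau)-\omega f(a)-\omega\nabla f(a)^\top u=\tau'f(\nu)+\omega hb\,f(x)-\delta_k$$
to the left side of (3), where
$$\delta_k=\omega hb\,D_f(a+u,a)-\tau\lambda^pD_f\Big(a+\frac{\omega u}{\tau\lambda},\,a\Big).$$
We have $\delta_0=0$. For $k\ge1$, condition (4) gives
$$\delta_k\ge\omega^2\Big(\frac b{\tau_{0,t}}-\frac{\kappa\lambda^{p-2}}{\tau_{k,t}}\Big)D_f(a+u,a)\ge0,$$
and $\delta_k=0$ when $u^{(k)}=0$.

Summing over $k$, the left side of (3) equals the proposed $U_{t-1}(s)$ minus $\omega hq(x)+\sum_k\delta_k$. This deficit is nonnegative on $\mathcal X$ and zero on the support of $P_a$. So $a$ guarantees the proposed value, and $P_a$ attains it in (2). $\square$

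### 4.1 Minimax Analysis of Aligned Games

We call $W$ *aligned with $\mathcal X$* if there is a quadratic $q(x)=r-\frac12(x-c)^\top Q(x-c)$, with $Q\succeq W^{-1}$, such that:

- **(A1)** $\mathcal X$ is inscribed in $q$ along $E=\ker(Q-W^{-1})$;
- **(A2)** at every $a\in\mathcal X$, the vector $W\nabla q(a)$ lies in the tangent cone of $\mathcal X$, that is, the closed cone generated by $\mathcal X-a$.

Condition (A1) places $\mathcal X$ in an ellipsoid whose longest axes, in the norm $\|\cdot\|_W$, span $E$. Each slice of $\mathcal X$ parallel to these axes must have its extreme points on the surface of the ellipsoid. Condition (A2) says that steepest ascent on $q$ does not leave $\mathcal X$.

Move the origin to $c$. The matrix $B=WQ$ is self-adjoint for the inner product $W^{-1}$, with eigenvalues $1=b_0<b_1<\dots<b_m$. Let $E_k$ be its eigenspaces, and take $f_k=\frac12\|\cdot\|_W^2$ and $p_k=2$.

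**Theorem 4.2.** *Let $W$ be aligned with $\mathcal X$. For the loss $\frac12\|a-x\|_W^2$ and any weights, the value-to-go and the minimax strategy are given by (5) and (6), and the maximin strategy plays $P_a$. Moreover, $\nabla U_n(s)=\nabla F(\nu)$ for a point $\nu\in\mathcal X$ that is linear in $s$.*

*Proof.* By Lemma 4.1, we only need to show that the moves lie in $\mathcal X$.

First, $(I+hB)^{-1}\mathcal X\subseteq\mathcal X$ for $h>0$. Given $y\in\mathcal X$, let $a$ maximize $hq(a)-\frac12\|a-y\|_W^2$ over $\mathcal X$, and put $g=hW\nabla q(a)+y-a$. Optimality gives $g^\top W^{-1}e\le0$ for all $e$ in the tangent cone. By (A2), $g$ itself lies in that cone. So $g=0$, which means $y=(I+hB)a$.

Next let $\nu^{(k)}=s^{(k)}/\tau_{k,t-1}$. By (5), $\nu$ is a fixed point of
$$y\mapsto\frac1{\Omega_T}\Big(s+\sum_{j\ge t}\omega_j(I+h_jB)^{-1}y\Big).$$
This map is a strict contraction of $\mathbb R^d$ in $\|\cdot\|_W$. Since $s\in\Omega_{t-1}\mathcal X$, it sends $\mathcal X$ into itself. Hence $\nu\in\mathcal X$, and so $a=(I+h_tB)^{-1}\nu\in\mathcal X$. Differentiating (6) gives the last claim. $\square$

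After $O(d^3+Td)$ preprocessing, each move costs $O(d^2)$. The lemma also solves games whose loss is not quadratic.

**Theorem 4.3.** *Let $F$ and $q$ be as at the start of this section, and let $\mathcal X=\{q\ge0\}$. For the loss $D_F$ and any weights, the value-to-go and the minimax strategy are given by (5) and (6). In particular, the game is linear.*

*Proof.* Chords parallel to $E_0$ show that $\mathcal X$ is inscribed in $q$ along $E_0$. The first move is $0$. Each later move multiplies the components of the past mean by factors in $[0,1]$, which cannot decrease $q$. Now apply Lemma 4.1. $\square$

For example, take $f_1(y)=\sum_iy_i^4$. In one coordinate, $D_{f_1}(a+u,a)=u^2(6a^2+4au+u^2)\ge2a^2u^2$, so (4) holds with $\kappa_1=3$ and $b_1=30$. This loss is a polynomial without quadratic growth.

For a second example, let $f_1(y)=y^2$ for $y\ge0$ and $f_1(y)=2y^2$ for $y<0$, with $\kappa_1=b_1=2$. This loss has quadratic growth but is not smooth.

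**Corollary 4.4.** *With unit weights, the games of Theorems 4.2 and 4.3 have minimax regret $V=r\sum_{t=1}^Th_t\le r(1+\ln T)$, where $h_T=1/T$ and $h_{t-1}=h_t+h_t^2$.*

*Proof.* Evaluate (6) at $t=0$, and use (5) together with $\tau_{0,t}\ge t$. $\square$

This explains why [KMB14] met the recurrence of [TW00] in both of their games. The Adversary randomizes only inside $E_0$, and that component evolves in the same way in every game.

## 5 Square Loss Games

We now show that alignment is necessary. In this section the weights are $1$ and $F=\frac12\|\cdot\|_W^2$.

**Lemma 5.1.** *The maximal variance $v$ is a quadratic polynomial on $\mathcal X$ if and only if (A1) holds for some $q$ with $Q\succeq W^{-1}$. In that case $v=q$. The distributions attaining $v(a)$ are then exactly those with mean $a$ on $\{x\in\mathcal X:q(x)=0,\ x-a\in E\}$.*

*Proof.* Let $q$ be a quadratic that is nonnegative on $\mathcal X$ and has Hessian $-Q\preceq-W^{-1}$. For any $P$ with mean $a$,
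$$q(a)-\tfrac12\mathbb E\|x-a\|_W^2=\mathbb E\,q(x)+\tfrac12\mathbb E\,(Q-W^{-1})[x-a,x-a]\ge0.$$
Equality holds exactly for the distributions in the statement. So (A1) gives $v=q$.

Conversely, suppose $v$ is quadratic. The function $v+F$ is the concave envelope of $F$, so the Hessian of $v$ is at most $-W^{-1}$. Apply the display with $q=v$ and a maximizing $P$ to get (A1). $\square$

**Theorem 5.2.** *The following are equivalent.*

- *(a) $W$ is aligned with $\mathcal X$.*
- *(b) $U_n$ is quadratic for all $n$ and $T$.*
- *(c) The game is linear for all $T$.*
- *(d) For infinitely many $T$, either $U_{T-1}$ is quadratic or the last move is affine.*

*Proof.* Theorem 4.2 shows that (a) implies (b) and (c), and each of these implies (d).

Assume (d), and put $n=T-1$. By (2),
$$U_n(n\mu)=nF(\mu)+\frac{e_n(\mu)}T,\qquad e_n(\mu)=\max_{a\in\mathcal X}\ v(a)-\frac n2\|a-\mu\|_W^2.$$
The unique maximizer $a_n(\mu)$ is the last move, and $\nabla e_n(\mu)=nW^{-1}(a_n(\mu)-\mu)$. So the two alternatives in (d) are equivalent.

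As $v$ is bounded, $a_n$ tends uniformly to the identity. We have $v(\mu)\le e_n(\mu)\le v(a_n(\mu))$, so upper semicontinuity gives $e_n\to v$ pointwise. A pointwise limit of quadratics is quadratic, and Lemma 5.1 gives (A1) with $q=v$.

For large $n$ along the sequence in (d), the affine map $a_n$ is invertible, so it sends interior points to interior points. There the first-order condition reads
$$W\nabla q(a_n(\mu))=n\,(a_n(\mu)-\mu).$$
By continuity this holds on all of $\mathcal X$. The right side lies in the tangent cone at $\mu$, and letting $n\to\infty$ gives (A2). $\square$

**Examples.** An ellipsoid is aligned with every $W$: take for $Q$ the smallest multiple of its defining matrix that dominates $W^{-1}$. Products of aligned games are aligned.

When $Q=W^{-1}$, alignment says that the extreme points lie on a $\|\cdot\|_W$-sphere whose centre is in $\mathcal X$. Under Euclidean or Frobenius loss, this covers density matrices, the spectral norm ball, the Birkhoff polytope and the permutahedron.

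For a polytope, $Q=W^{-1}$ is the only possibility, because (A1) covers $\mathcal X$ by one translate of $E$ per vertex. On the simplex we recover condition (4) of [KMB14], which is therefore necessary. The cube $[-1,1]^d$ is aligned exactly when $W$ is diagonal. The $\ell_1$ ball is aligned exactly when $W^{-1}$ has constant diagonal, which corrects a remark in [KMB14] that $W=I$ is needed.

### 5.1 Why the Ball and the Simplex

The cube and the $\ell_1$ ball impose equations on $W$. Ellipsoids allow every $W$, and simplices allow a set with nonempty interior. No other body is as permissive.

**Theorem 5.3.** *If the matrices aligned with $\mathcal X$ have positive Lebesgue measure, then $\mathcal X$ is an ellipsoid or a simplex.*

*Proof.* Write $G=W^{-1}$, and $v_G$ for the maximal variance. By Lemma 5.1, the set $\mathcal G$ of those $G$ for which $v_G$ is quadratic has positive measure. Let $Z$ be the set of extreme points of $\mathcal X$.

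*The optimal covariance is quadratic in the mean.* Choose points $\mu_i\in\mathcal X$ and quadratics $\pi_i$ such that $g=\sum_ig(\mu_i)\pi_i$ for every quadratic $g$. Each map $G\mapsto v_G(\mu_i)$ is convex. So almost every $G\in\mathcal G$ is a density point of $\mathcal G$ at which all these maps are differentiable. Fix such a $G$.

Let $P$ attain $v_G(\mu)$ and have covariance $\Sigma$. The function
$$G'\mapsto\sum_i\pi_i(\mu)\,v_{G'}(\mu_i)-\tfrac12\operatorname{tr}(G'\Sigma)$$
is nonnegative on $\mathcal G$ and vanishes at the density point $G$. Its derivative there is therefore zero. So $\Sigma$ is determined by $\mu$ and is quadratic in $\mu$. For each quadratic $g$, it follows that $\bar g(\mu)=\mathbb E_Pg$ is a well-defined quadratic that equals $g$ on $Z$.

*Slices are simplices.* Take $q$ and $E$ from Lemma 5.1, and let $j=\dim E\ge1$. Let $S=\mathcal X\cap(\mu_0+E)$ for an interior point $\mu_0$. Every distribution on $Z\cap S$ is optimal for its mean, so $\bar g$ is affine on $S$.

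The affine functions on $Z\cap S$ are therefore closed under products. They form an algebra of dimension $j+1$ that contains the constants and separates points. Hence $Z\cap S$ has $j+1$ points, and $S$ is a $j$-simplex. If $j=d$, we are done.

*The case $2\le j<d$ is impossible.* For each facet of $S$, take a hyperplane supporting $\mathcal X$ at a relative interior point of that facet. This gives affine functions $l_0,\dots,l_j\ge0$ on $\mathcal X$ that restrict to the barycentric coordinates of $S$.

For $i\ne k$, the quadratic $g_{ik}=\overline{l_il_k}$ is nonnegative on $\mathcal X$ and zero on $S$. Since $\mu_0$ is interior, $g_{ik}$ is a positive semidefinite form in $y$, the class of $\mu-\mu_0$ modulo $E$.

For each index $m$, some interior point of $\mathcal X$ in $S$ has $l_m>1/2$. So for small $y$, the slice over $y$ contains a point $z_m(y)\in Z$ with $l_m\ge1/2$. At that point, $l_i\le2g_{im}(y)=O(|y|^2)$ for all $i\ne m$.

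Given $i\ne k$, choose $m\notin\{i,k\}$, which is possible since $j\ge2$. Evaluating at $z_m(y)$ gives $g_{ik}(y)=O(|y|^4)$, and so $g_{ik}=0$. Thus $l_1,\dots,l_j$ vanish at $z_0(y)$, which makes $z_0(y)$ affine in $y$. Then $Z$ contains a segment, which is impossible.

*The case $j=1<d$.* If $\mathcal X$ is not a simplex, this case holds for almost every $G\in\mathcal G$. By (A1), $\mathcal X$ is a union of full chords of the ellipsoid $\{q\ge0\}$. So $Z$ contains an open piece of its surface, and every quadratic vanishing on $Z$ is a multiple of $q$.

In particular, $v_{G'}=\rho q$ for each $G'\in\mathcal G$, with $\rho$ depending on $G'$. The chord direction $e$ for $G'$ then satisfies $G'e=\rho Qe$.

Suppose some boundary point $x$ of $\mathcal X$ has $q(x)>0$. The chords through $x$ lie in a fixed supporting hyperplane at $x$. But the symmetric matrices that have an eigenvector relative to $Q$ in a fixed hyperplane form a null set. This contradiction shows that $q$ vanishes on the boundary of $\mathcal X$, so $\mathcal X$ is an ellipsoid. $\square$

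## 6 General Loss Games

We now let the loss vary. By Lemma 3.1 we may take $\ell=D_F$ with $F\in C^3$ and $G=\nabla^2F\succeq2\sigma I$. Below, $U_n$ refers to the unit-weight game.

We call $U_n$ *conjugate* if there is an affine map $m_n:\mathcal X\to\mathcal X$ with
$$\nabla U_n(n\mu)=\nabla F(m_n(\mu))\qquad\text{for interior }\mu.\tag{7}$$
The terminal function $U_T$ satisfies (7) with the identity map. So (7) says that the remaining rounds act like fictitious data that shift the mean. For Mahalanobis loss it makes $U_n$ quadratic.

Put $R_n(\mu)=U_n(n\mu)-nF(\mu)$. If the Adversary plays $\mu$, we get $R_n\ge R_{n+1}$. If the Learner plays $\mu$, we get $R_n\le\max R_{n+1}+O(1/n)$. Hence
$$R_n=O(1)\qquad\text{uniformly for }T/2\le n\le T.\tag{8}$$

We also use a standard fact [Roc70, Theorem 24.5]. Suppose convex functions $g_i$ converge pointwise to $g$ on an open convex set, $y_i\to y$ in that set, and $g$ is differentiable at $y$. Then all subgradients of $g_i$ at $y_i$ tend to $\nabla g(y)$.

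**Lemma 6.1.** *If the game is linear for all weights, then $U_n$ is conjugate whenever $T$ is large and $T/2\le n\le T$.*

*Proof.* Insert a round of weight $\epsilon$ after round $n$, and let $U^\epsilon$ be the function (2) after that round. Then $U^\epsilon\to U_n$ on the interior of $n\mathcal X$ as $\epsilon\to0$. At any $s=n\mu$ where $U_n$ is differentiable,
$$\big(U^\epsilon(s+\epsilon x)-U^\epsilon(s)\big)/\epsilon\to\nabla U_n(s)^\top x$$
uniformly in $x$. So the move in the inserted round tends to the maximizer of $\nabla U_n(s)^\top a-F(a)$ over $\mathcal X$. These moves are affine in $\mu$, so for almost every $\mu$ the maximizer is $m_n(\mu)$, with $m_n$ affine.

By (8), $U_n(n\,\cdot)/n\to F$ as $T\to\infty$. The gradients converge too, so $m_n$ tends to the identity. For large $T$ it is invertible and preserves the interior. The first-order condition then gives (7) almost everywhere. Since $U_n$ is convex and the right side is continuous, (7) holds throughout the interior. $\square$

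The next lemma is the main step.

**Lemma 6.2.** *Suppose that for all large $T$ and all $T/2\le n<T$, the move after $n$ rounds is affine and $U_n$ is conjugate. Then $F$ is quadratic.*

*Proof outline.* The gain from randomizing in one round can be computed from the Adversary's distribution, and also from (7). Comparing the two at order $1/T$ shows that $\zeta=G^{-1}\nabla v$ is affine. Comparing them at order $1/T^2$, in the last round and in the middle round, shows that $G^{-1}F'''[\zeta,\zeta]$ is affine. This second map vanishes to second order at a zero of $\zeta$, so it is identically zero. From this we deduce $F'''=0$. The full proof is in the appendix. $\square$

On the simplex, conjugacy need not be assumed.

**Lemma 6.3.** *If $\mathcal X$ is a simplex and the unit-weight game is linear for all $T$, then $F$ is quadratic.*

*Proof.* Let $\mathcal Dg$ be the gradient of the affine function that agrees with $g$ at the vertices. As $U_{n+1}$ is convex, the Adversary may be taken to play vertices. For $\mu$ in a fixed interior ball and $T$ large, the last two moves are interior and tend to $\mu$. They solve $\nabla F(a)=\mathcal D\,U_{n+1}(s+\cdot)$.

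Put $h=1/T$. Taylor expansion shows that the last move is $\mu+h\zeta(\mu)+O(h^2)$ for some map $\zeta$, which is affine because the move is. Let $Y(\mu)=\mathbb EF'''(\mu)[x-\mu,x-\mu]$, where $x$ is a random vertex with mean $\mu$. Differentiating (2) gives
$$\nabla U_{T-1}\big((T-1)\mu\big)=\mathbb E_P\nabla F\big(\mu+h(x-\mu)\big)=\nabla F(\mu)+h^2\big(G\zeta+\tfrac12Y\big)+o(h^2).$$

The first term on the right is the gradient of the terminal function for horizon $T-1$. Let $a$ and $a'$ be the moves after $T-2$ rounds for horizons $T$ and $T-1$. Then $(a-a')/h^2\to\zeta+\frac12G^{-1}Y$. So $G^{-1}Y$ is affine on the interior, and by continuity on $\mathcal X$. It vanishes at the vertices, and hence $Y=0$.

Let $g$ be a component of $\nabla F$ minus its affine interpolant at the vertices. Then $\mathbb E\,\nabla^2g(\mu)[x-\mu,x-\mu]=0$. So for $\epsilon>0$, the function $\pm g(\mu)+\epsilon|\mu|^2$ has no maximum in the relative interior of a face of positive dimension. Its maximum is at a vertex, and letting $\epsilon\to0$ gives $g=0$. $\square$

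**Theorem 6.4.** *For a regular loss on a convex body, the following are equivalent.*

- *(a) The game is linear for all horizons and all weights.*
- *(b) For all horizons, the unit-weight game is linear and every $U_n$ with $n\ge1$ is conjugate.*
- *(c) $\ell(a,x)=\frac12\|a-x\|_W^2$ for some $W$ aligned with $\mathcal X$.*

*On a simplex, they are also equivalent to linearity of the unit-weight game for all horizons.*

*Proof.* Theorem 4.2 shows that (c) implies the other statements. Each of the others makes $\ell$ a Bregman divergence by Lemma 3.1. Its generator is quadratic by Lemmas 6.1 and 6.2, by Lemma 6.2, or by Lemma 6.3, respectively. Theorem 5.2 then gives alignment. $\square$

## 7 Conclusion

The Brier game and the ball game are solvable for one reason. In both, the Adversary's largest variance is a quadratic whose gradient points into the action space. Theorem 5.2 shows that this settles the question about action spaces. Theorem 6.4 shows that no other regular loss has both the linear strategy and the conjugate value functions of these games.

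Three cases are not covered. We do not know whether linearity with unit weights alone forces a Mahalanobis loss on bodies other than simplices. We do not classify losses that fail to be regular, such as log loss. Theorem 4.3 suggests that homogeneous generators are the place to look, since there the loss, the value functions and the action space are built from the same functions. Finally, a minimax strategy that is not linear may still be efficiently computable, and our results do not rule that out.

## A Proofs

Let $D$ be any closed ball in the interior of $\mathcal X$. Affine maps form a finite-dimensional space, so an estimate for an affine map on $D$ holds on all of $\mathcal X$, up to a constant. The same fact lets us differentiate limits.

**Lemma A.1.** *Let $g_i\in C^1(D)$ be pointwise bounded, with $\nabla g_i=G\rho_i+e_i$, where $\rho_i$ is affine and $\sup_D|e_i|=O(1)+o(\|\rho_i\|)$. Then the $\rho_i$ are bounded. If also $g_i\to g$ pointwise and $e_i\to e$ uniformly, then $\rho_i$ converges to an affine $\rho$, and $\nabla g=G\rho+e$.*

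*Proof.* Suppose $\|\rho_i\|\to\infty$ along a subsequence. Then $\rho_i/\|\rho_i\|$ has a limit point $\rho\ne0$, and $G\rho$ integrates to zero along every segment in $D$. This is impossible. For the second claim, integration along segments shows that every limit point of $\rho_i$ satisfies $\nabla g=G\rho+e$, so there is only one. $\square$

*Proof of Lemma 6.2.* Throughout, $T\to\infty$ and $T/2\le n<T$. We put $h=1/(n+1)$ and $s=n\mu$, and write $a$ for the minimax move at $s$.

**Step 1: the affine maps are within $O(h)$ of the identity.** By (8) and convergence of gradients, $m_n$ tends to the identity. Put $\xi_n(\mu)=n(m_n(\mu)-\mu)$. By (7), $\nabla R_n=G\xi_n+o(\|\xi_n\|)$. So $\xi_n$ is bounded by Lemma A.1, and the $R_n$ are uniformly Lipschitz.

It follows that $\nabla U_{n+1}(s+x)=\nabla F(\mu)+O(h)$. With $\phi$ as in the proof of Lemma 3.2, the concave function $\psi(y)=\phi(y)-\nabla F(\mu)^\top y$ therefore oscillates by $O(h)$ on $\mathcal X$. The move $a$ maximizes $\psi-D_F(\cdot,\mu)$, so
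$$\sigma|a-\mu|^2\le\psi(a)-\psi(\mu)=O(h).$$
Near $D$, concavity makes $\psi$ Lipschitz with constant $O(h)$. The same inequality then gives $a=\mu+O(h)$ on $D$, and hence on $\mathcal X$.

In particular, $\mu\mapsto a$ is invertible. We regard $\mu$, $s$ and the following as affine functions of $a$:
$$\nu=m_{n+1}\big(h(s+a)\big),\qquad\nu'=m_n(\mu),\qquad z=\frac{a-\nu}h,\qquad\eta=\frac{\nu'-\nu}{h^2}.$$
The map $z$ is bounded. Let $\Xi$ be the linear part of $\xi_{n+1}$, and put $\Gamma=hI+h^2\Xi$. For $u=x-a$, equation (7) gives
$$\nabla U_{n+1}(s+x)=\nabla F(\nu+\Gamma u).\tag{9}$$

**Step 2: $\eta\to0$.** Let $\mu$ be interior and let $P$ be maximin at $s$. With $P$ held fixed, the objective in (2) is a lower bound on $U_n$ that is exact at $s$. So their gradients agree:
$$\nabla F(\nu')=\mathbb E_P\nabla F(\nu+\Gamma u).$$
Since $\mathbb E_Pu=0$, Taylor's theorem and strong convexity give $|\eta|\le C\,\mathbb E_P|u|^2\le C'v(a)$.

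By upper semicontinuity, $v$ is arbitrarily small near the extreme points. Apply the bound at fixed interior points close to $d+1$ affinely independent extreme points. As $\eta$ is affine, we conclude that $\eta\to0$.

**Step 3: two expansions.** From here on, $G$ and $F'''$ are evaluated at $a\in D$. Define
$$J(a)=U_n(s)+F(a)-U_{n+1}(s+a).$$
With $S=\partial s/\partial a=h^{-1}(I+O(h))$, the chain rule gives
$$\nabla J=S^\top\big(\nabla F(\nu')-\nabla F(\nu)\big)+\nabla F(a)-\nabla F(\nu).$$
The first term is $hG\eta+O(h^2\|\eta\|)$. By Step 2,
$$\nabla J=hG(z+\eta)-\tfrac12h^2F'''[z,z]+o(h^2).\tag{10}$$

Next let $\Lambda(u)=U_{n+1}(s+a+u)-U_{n+1}(s+a)-\nabla F(\nu)^\top u$. Lemma 3.2 says that
$$J(a)=\max_{\mathbb E_Px=a}\mathbb E_P\Lambda(u),\qquad\Lambda(u)\le J(a)+\big(\nabla F(a)-\nabla F(\nu)\big)^\top u.\tag{11}$$
Integrating (9) gives, uniformly in $x\in\mathcal X$,
$$\Lambda(u)=\tfrac12hG[u,u]+h^2\Big(\tfrac12G[u,\Xi u]-\tfrac12F'''[z,u,u]+\tfrac16F'''[u,u,u]\Big)+o(h^2).\tag{12}$$

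**Step 4: first order.** By (11) and (12), $J=hv+O(h^2)$. Apply Lemma A.1 to $J/h$, using (10). It shows that $z$ converges to an affine map $\zeta$ with
$$\nabla v=G\zeta.$$
This holds throughout the interior, and it determines $\zeta$ independently of the sequence of rounds. Let $-B$ be the linear part of $\zeta$. Then $\nabla^2v=F'''[\zeta]-GB$, so $GB$ is symmetric at every point.

Divide the inequality in (11) by $h$ and pass to the limit. For all interior $a$ and all $x=a+u\in\mathcal X$,
$$\Delta(a,x):=v(a)+\nabla v(a)^\top u-\tfrac12G(a)[u,u]\ge0.\tag{13}$$

If $P$ attains $v(a)$, then $\mathbb E_P\Delta(a,x)=0$. So for $x$ in the support of $P$, the function $\Delta(\cdot,x)$ has a minimum at $a$. Its gradient there vanishes, which reads
$$F'''[\zeta,u]+G(I-B)u=\tfrac12F'''[u,u].\tag{14}$$
Average (14) over $P$, first as it stands and then after pairing it with $u$. This gives
$$\mathbb E_PF'''[u,u]=0,\qquad\mathbb E_PF'''[u,u,u]=4v(a)-2\,\mathbb E_PG[u,Bu].\tag{15}$$

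We also need the limit of $\Xi$. We have $a=\mu+O(h)$ and $h(s+a)=\mu+O(h^2)$, and $R_{n+1}$ is uniformly Lipschitz. The definition of $J$ therefore gives
$$R_n(\mu)-R_{n+1}(\mu)=J(a)+O(h^2)=hv(\mu)+O(h^2)$$
on $D$. Summing, $R_{n+1}\to Lv$ whenever $\ln(T/n)\to L$. By Lemma A.1, $\xi_{n+1}\to L\zeta$, and so $\Xi\to-LB$.

**Step 5: second order.** The distributions with mean $a$ form a compact set. So by (11) and (12), $(J-hv)/h^2$ converges to the largest expectation of the limiting $h^2$ coefficient in (12), taken over the $P$ that attain $v(a)$. Let $\chi(a)$ be the minimum of $\mathbb E_PG[u,Bu]$ over those $P$. By (15),
$$\frac{J-hv}{h^2}\to\frac23v-\Big(\frac13+\frac L2\Big)\chi\qquad\text{pointwise on }D.$$

By (10), the gradient of the left side is
$$G\,\frac{z+\eta-\zeta}h-\frac12F'''[\zeta,\zeta]+o(1).$$
Lemma A.1 now shows that $\chi$ is differentiable and that, for some affine $\rho_L$,
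$$\Big(\frac13+\frac L2\Big)\nabla\chi=\frac12F'''[\zeta,\zeta]+G\rho_L.$$

Use this with $n=T-1$, where $L=0$, and with $n=\lceil T/2\rceil$, where $L=\ln2$. Eliminating $\nabla\chi$ shows that $G^{-1}F'''[\zeta,\zeta]$ is affine on $D$. As $D$ was arbitrary, it is affine on the interior, and by continuity on $\mathcal X$.

**Step 6: $F$ is quadratic off the kernel of $B$.** In the last round, $\nu=\mu+O(h^2)$, so $(a-\mu)/h\to\zeta$. The last move maps $\mathcal X$ into itself and therefore has a fixed point. A limit of these fixed points is a zero of $\zeta$ in $\mathcal X$. Take it as the origin, so that $\zeta(\mu)=-B\mu$.

The affine map $G^{-1}F'''[\zeta,\zeta]$ is $O(|\mu|^2)$ on $\mathcal X$. It therefore vanishes along every segment from the origin, and
$$F'''(\mu)[B\mu,B\mu]=0\qquad(\mu\in\mathcal X).$$

The matrix $B$ is self-adjoint for every $G(\mu)$. So $\mathbb R^d$ is the direct sum of its real eigenspaces $H_\beta$, and these are orthogonal for every $G(\mu)$. Differentiating the orthogonality relations shows that $F'''$ vanishes whenever two of its arguments come from different eigenspaces.

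Let $e\in H_\beta$ with $\beta\ne0$. Then
$$0=F'''(\mu)[B\mu,B\mu,e]=\beta^2F'''(\mu)[\mu,\mu,e].$$
So $t\mapsto e^\top\nabla F(t\mu)$ is affine on $[0,1]$, and $e^\top\nabla F(\mu)=e^\top\nabla F(0)+G(0)[e,\mu]$. Thus $G(\mu)e$ is constant and $F'''[e]=0$.

**Step 7: the kernel $H_0$ is trivial.** By Step 6, $\nabla v(\mu)=-G(0)B\mu$. So on the interior, $v$ equals a quadratic $q(\mu)=r-\frac12G(0)[\mu,B\mu]$. Since $v$ tends to zero at extreme points, $q$ vanishes there.

Fix an interior $a$, and let $x=a+u$ lie in the support of a distribution attaining $v(a)$. The function $\Delta(a,\cdot)$ is strictly concave, nonnegative on $\mathcal X$ and zero at $x$. So $x$ is extreme and $q(x)=0$.

Pairing (14) with $e\in H_\beta$, for $\beta\ne0$, gives $(1-\beta)G[u,e]=0$. Hence $u=u_0+u_1$ with $u_0\in H_0$ and $Bu_1=u_1$. For every small $e\in H_0$, expanding $q$ in (13) gives
$$0\le\Delta(a+e,x)=q(x)-\tfrac12G(a+e)[u_0-e,u_0-e].$$
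Since $q(x)=0$, every such $e$ equals $u_0$. This forces $H_0=\{0\}$. Step 6 then gives $F'''=0$, so $F$ is quadratic. $\square$
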